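# WHEN IS THE MEASUREMENT RATE OF PARTIAL SUPPORT RECOVERY OPTIMAL? A POWER-SUM CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blasco-Serrano et al. gave a measurement rate at which Gaussian matrices locate the largest entries (the head) of a vector of fixed sparsity, with the other entries (the tail) treated as noise. We ask whether the signs of the entries affect whether this rate can be beaten. Suppose that the head has distinct magnitudes and that a unique group of its entries limits the rate. We prove that the rate is exactly optimal over all matrices, for every tail of a given power with sufficiently small entries, if and only if no odd power sum of that group of order at least three vanishes. This holds for every positive noise power and tail power. The proof rests on a dimension-free stability estimate for Cramér's theorem with identically distributed summands.

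***Index Terms***— Compressive sensing, partial support recovery, converse, MSE, Cramér's theorem.

## 1. INTRODUCTION

For a sparse vector with a fixed number of non-zero entries, the optimal measurement rate for complete support recovery is known. Gaussian matrices attain it, and it depends only on the magnitudes of the entries [2]. For partial recovery, [1] gives an achievable rate and a tradeoff with the mean square error (MSE), but no converse. That rate also depends only on magnitudes.

A converse is harder for partial recovery because the same matrix measures both the wanted and the unwanted entries. The designer therefore shapes part of the noise. This noise is a sum of a fixed number of columns of growing dimension, so the classical central limit theorem does not apply.

In this paper we show that, for tails with small entries, the value of this freedom is decided by the odd power sums of the head. The rate of [1] is then exactly optimal for almost every head. Yet changing only the signs of a head can make it suboptimal.

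*Notation:* Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$, and $W_2$ for the quadratic Wasserstein distance. Mutual information and differential entropy are $I(\cdot\,;\cdot)$ and $h(\cdot)$. The vectors $G,G'$ are standard Gaussian in $\mathbb R^m$, independent of each other and of previously introduced variables.

## 2. PROBLEM FORMULATION

We use the model of [1]. The vector $X\in\mathbb R^n$ has the values $w_1,\dots,w_k$ at uniformly random distinct positions $S_1,\dots,S_k$, and is zero elsewhere. We observe
$$Y=\phi X+Z,\qquad \phi\in\mathbb R^{m\times n},\quad \|\phi\|^2\le nmP_\Phi,\quad Z\sim\mathcal N(0,P_z\mathbf I),$$
with $P_\Phi,P_z>0$. Fix $1\le\ell<k$ and assume throughout that
$$|w_1|>\dots>|w_\ell|>|w_{\ell+1}|\ge\dots\ge|w_k|>0 .$$
The first $\ell$ entries are the *head* and the others are the *tail*. If $\gamma$ is the fraction of power in the head, the only $\gamma$-support set in the sense of [1] is $\{S_1,\dots,S_\ell\}$.

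Let $R_{\rm opt}$ be the infimum of the rates $R=\lim m/\log n$ at which some sequence of matrices and decoders finds this set with vanishing error probability. The vector $w$ stays fixed as $n\to\infty$. Both the matrices and the decoders may depend on it.

Put $a_j=w_j\sqrt{P_\Phi/P_z}$, $\tau^2=\sum_{j>\ell}a_j^2$, $\nu=1+\tau^2$ and $\mathcal A_i=\{\ell-i+1,\dots,\ell\}$. Proposition 1 of [1] gives $R_{\rm opt}\le R^\star$, where
$$\frac1{R^\star}=\min_{1\le i\le\ell}\ \frac1{2i}\log\Big(1+\frac1\nu\sum_{j\in\mathcal A_i}a_j^2\Big).\tag{1}$$
The accompanying MSE tends to $\mathtt{mse}^\star=\sum_{j>\ell}w_j^2$.

We call $\mathcal A_i$ a *bottleneck* if $i$ attains the minimum in (1). A finite list $\theta$ of real numbers is *non-cancelling* if
$$\sum_j\theta_j^d\neq0\quad\text{for every odd } d\ge3 .$$
A bottleneck $\mathcal A_i$ is non-cancelling if $(w_j)_{j\in\mathcal A_i}$ is.

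## 3. MAIN RESULTS

Fix $a_1,\dots,a_\ell$ and $\tau>0$. These determine $R^\star$ and the bottlenecks.

**Proposition 1.** *Suppose that some bottleneck $\mathcal A_i$ is non-cancelling. There is $\beta>0$, depending only on $a_1,\dots,a_\ell$ and $\tau$, such that*
$$R_{\rm opt}=R^\star$$
*for every $k$ and every tail with $\sum_{j>\ell}a_j^2=\tau^2$ and $|a_{\ell+1}|\le\beta$.*

**Proposition 2.** *Suppose that $\mathcal A_i$ is the only bottleneck and that $\sum_{j\in\mathcal A_i}w_j^d=0$ for some odd $d\ge3$. Then $R_{\rm opt}<R^\star$ for every tail with $\sum_{j>\ell}a_j^2=\tau^2$ and $\sum_{j>\ell}w_j^d\ne0$.*

Proposition 2 covers all positive tails, however small their entries. For a unique bottleneck, the criterion is therefore necessary and sufficient.

The criterion holds for almost every head, and for every head of constant sign. It always holds when $\ell\le2$. When $\ell=3$ and the head has rational ratios, it holds by Fermat's Last Theorem [18].

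For an example of both cases, let $P_\Phi=P_z=1$ and take $r$ tail entries equal to $1/\sqrt r$. The heads
$$(6,5,4,3)\qquad\text{and}\qquad(6,-5,-4,-3)$$
both have the unique bottleneck $\mathcal A_4$ and $R^\star=8/\log44\approx2.11$. For the first head, no matrix improves on $R^\star$ once $r$ exceeds a finite threshold. For the second, $R_{\rm opt}<R^\star$ for every $r$, because $6^3=5^3+4^3+3^3$.

Some restriction on the tail is needed. For $a=(10,9)$ and $\ell=1$ we have $R^\star\approx2.51$, while both entries can be located at rate about $0.77$ [2].

The converse extends to the MSE of arbitrary estimators.

**Proposition 3.** *Under the conditions of Proposition 1, all matrices and estimators $\hat X$ of rate $R$ satisfy*
$$\liminf_{n\to\infty}\mathbb E\|\hat X-X\|^2\ge\Big(1-\frac{Ra_{\ell+1}^2}{2}\Big)\mathtt{mse}^\star+i\,w_\ell^2\Big(1-\frac R{R^\star}\Big)_+ .$$

Our main tool is the next estimate. It says that a non-cancelling sum of identically distributed vectors cannot hide their departure from Gaussianity. Write $D(V)$ for the relative entropy of $V$ with respect to $G$.

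**Proposition 4.** *Let $\theta\in\mathbb R^i$ be non-cancelling, with $\theta_1=1$ and $|\theta_j|<1$ for $j\ge2$. Let $\sigma\ge\|\theta\|^2$. There are $x_0\in(0,1)$ and $C$, depending only on $\theta$ and $\sigma$, such that*
$$D\Big(x_0U+\sqrt{1-x_0^2}\,G\Big)\le C\,W_2^2\Big(\sum_j\theta_jU_j+\sqrt{\sigma-\|\theta\|^2}\,G,\ \sqrt\sigma\,G\Big)$$
*for every $m$ and every centered, finitely supported $U\in\mathbb R^m$ with independent copies $U_j$.*

The bound is linear in $W_2^2$ and free of the dimension. Both properties are needed for an exact converse.

## 4. PROOFS

A non-Gaussian matrix can gain by lowering the entropy of the measured tail, but it loses by lowering the entropy of $Y$. Section 4.2 supplies the lower bound on the loss, and Section 4.3 bounds the gain. Section 4.4 compares them. Section 4.5 treats cancelling heads.

### 4.1. Gaussian Smoothing

For a vector $V$ with a smooth positive density, let $u$ be the logarithm of its density relative to $G$. Put $\zeta_V=\nabla u(V)$ and $J(V)=\|\zeta_V\|_2^2$. Conditional versions, such as $D(V|M)$ and $J(V|M)$, are averages over the conditional laws.

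Let $V_\rho=\rho V+\sqrt{1-\rho^2}\,G'$ and $P_\rho f(v)=\mathbb Ef(\rho v+\sqrt{1-\rho^2}\,G')$. The operator $P_\rho$ multiplies Hermite polynomials of degree $d$ by $\rho^d$. We use the inequalities of Talagrand and Gross, and two standard properties of this semigroup [16]:
$$W_2^2(V,G)\le2D(V)\le J(V),\tag{2}$$
$$D(V_\rho)\le\rho^2D(V),\qquad \zeta_{V_\rho}=\rho\,\mathbb E[\zeta_V|V_\rho].\tag{3}$$
Convexity of relative entropy gives $D(V_{1/2})\le W_2^2(V,G)/6$. De Bruijn's identity and (3) give $D(V_{1/2})\ge J(V_{1/4})\log2$. Hence
$$J(V_{1/4})\le W_2^2(V,G).\tag{4}$$

For Lipschitz $f:\mathbb R^m\to\mathbb R^m$, integration by parts gives
$$\mathbb E\langle\zeta_V,f(V)\rangle=\mathbb E[\langle V,f(V)\rangle-\operatorname{div}f(V)].\tag{5}$$
If $V=xU+\sqrt{1-x^2}\,G$, then (5) equals $\mathbb E[x\langle U,f(V)\rangle-x^2\operatorname{div}f(V)]$, and
$$\zeta_V=x\,\mathbb E\Big[U-\tfrac{x}{\sqrt{1-x^2}}G\,\Big|\,V\Big].\tag{6}$$

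**Lemma 1.** *Let $V=xU+\sqrt{1-x^2}\,G$ with $U$ bounded and $0<x\le1/3$. There is a $1$-Lipschitz $f$ such that $s=\mathbb E\langle\zeta_V,f(V)\rangle$ satisfies $\|f(V)\|_2^2\le2s$ and $D(V)\le16s$.*

*Proof.* We have $\nabla^2u\succeq-\frac{x^2}{1-x^2}\mathbf I\succeq-\mathbf I/8$. Consider the Moreau envelope
$$\bar u(v)=\min_y\{u(y)+\|y-v\|^2/8\}.$$
Its minimizer $y(v)$ is unique. Set $f(v)=\nabla\bar u(v)=(v-y(v))/4=\nabla u(y(v))$.

Differences between two points satisfy $\langle\Delta f,\Delta y\rangle\ge-\|\Delta y\|^2/8$. Thus $\|\Delta v\|^2=\|\Delta y+4\Delta f\|^2\ge16\|\Delta f\|^2$, and $f$ is $\frac14$-Lipschitz. Applying the Hessian bound between $v$ and $y(v)$ gives, at $v$,
$$\langle\nabla u,f\rangle\ge\tfrac12\|f\|^2,\qquad u\le\bar u+4\langle\nabla u,f\rangle .$$
The first inequality proves the first claim.

By Jensen's inequality, $\mathbb E\bar u(G)\le\mathbb Eu(G)\le0$. Put $\omega=W_2(V,G)$. An optimal coupling and (2) give
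$$\mathbb E\bar u(V)\le\|f(V)\|_2\,\omega+\omega^2/8\le2\|f(V)\|_2^2+\omega^2/4\le4s+D(V)/2 .$$
Hence $D(V)=\mathbb Eu(V)\le8s+D(V)/2$. ∎

### 4.2. Stability in Cramér's Theorem

If a sum is nearly Gaussian, then each summand has an approximate convolution inverse modulo Gaussians, namely the sum of the others. Such inverses are approximately unique. This lets us express the contributions of all summands to (5) through a single functional.

*Proof of Proposition 4.* For a list $b$ with $\|b\|^2\le v$, define
$$V^v(b)=\sum_jb_jU_j+\sqrt{v-\|b\|^2}\,G,\qquad d_v(b,b')=W_2\big(V^v(b),V^v(b')\big).$$
Write $V(b)=V^1(b)$, and $(b,c)$ for concatenation. Scaling a coupling and adding a common independent vector shows that
$$d_{v'}\big((\rho b,c),(\rho b',c)\big)\le|\rho|\,d_v(b,b')\quad\text{if }v'\ge\rho^2v+\|c\|^2.\tag{7}$$
Put $\varepsilon=d_\sigma(\theta,\emptyset)$ and, for scalar $y$, $\omega(y)=d_1(y,\emptyset)$. By (7), $\omega$ is even and nondecreasing in $|y|$.

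Choose $\kappa\in(0,1)$ with $|\theta_j|\le\kappa$ for $j\ge2$, and then $x>0$ with $64x^2\sigma\le1-\kappa$. We prove the claim with $x_0=x/2$. Constants depend only on $\theta$ and $\sigma$ unless indicated.

*Step 1: comparing scales.* Let $0<y\le8x$. By (7), $d_1(y\theta,\emptyset)\le\varepsilon$. Delete the entries $y\theta_j$, $j\ge2$, one at a time. By (7) with $\rho=\sqrt\kappa$, each deletion costs at most $\omega(y\theta_j/\sqrt\kappa)\le\omega(\sqrt\kappa\,y)$. Therefore
$$\omega(y)\le(i-1)\,\omega(\sqrt\kappa\,y)+\varepsilon .$$
Iterating a bounded number of times and using (4), we obtain
$$z:=J(V(2x))^{1/2}\le\omega(8x)\le C\big(\omega(x/2)+\varepsilon\big).\tag{8}$$

*Step 2: the contribution of one summand.* For a scalar $|b|\le x$, a list $c$ with $\|c\|^2\le3/4$, and Lipschitz $f$, define
$$L_{b,c}f=\mathbb E\big[b\langle U_1,f(V(b,c))\rangle-b^2\operatorname{div}f(V(b,c))\big],$$
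where $U_1$ is the summand with weight $b$.

Write $V(b,c)=\frac b{2x}V'+V''$. Here $V'=V(2x)$ is built from $U_1$, and $V''=V^{1-b^2/(4x^2)}(c)$ is independent of it. Applying (5) to $V'$ gives
$$L_{b,c}f=\tfrac b{2x}\,\mathbb E\big\langle\zeta_{V'},f(\tfrac b{2x}V'+V'')\big\rangle .$$
By the Cauchy–Schwarz inequality,
$$|L_{b,c}f|\le z\|f(V(b,c))\|_2,\qquad |L_{b,c}f-L_{b,c'}f|\le z\operatorname{Lip}(f)\,d_{3/4}(c,c').\tag{9}$$
Also, since $\operatorname{div}P_\rho f=\rho P_\rho\operatorname{div}f$,
$$L_{\rho b,\rho c}f=\rho\,L_{b,c}P_\rho f\qquad(|\rho|\le1).\tag{10}$$

Let $c^j$ be $\theta$ without its $j$th entry, and set $L=L_{x,xc^1}$. We have $\|f(V(x\theta))\|_2\le\|f(G)\|_2+\varepsilon\operatorname{Lip}(f)$, so
$$|Lf|\le z\big(\|f(G)\|_2+\varepsilon\operatorname{Lip}(f)\big).\tag{11}$$

*Step 3: adding the contributions.* The lists $(c^j,\theta_j\theta)$ and $(\theta,\theta_jc^1)$ agree up to order. Two applications of (7) therefore give $d_{3/4}(xc^j,x\theta_jc^1)\le2\varepsilon$. By (9) and (10),
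$$|L_{x\theta_j,xc^j}f-\theta_jLP_{\theta_j}f|\le2\varepsilon z\operatorname{Lip}(f).$$
The sum $\sum_jL_{x\theta_j,xc^j}f$ equals (5) for $V=V(x\theta)$, because the Gaussian summand contributes zero. Moreover $J(V(x\theta))\le d_1(4x\theta,\emptyset)^2\le\varepsilon^2$ by (4) and (7).

Since $U$ is centered, $L$ vanishes on constants. The operator
$$\Gamma=\sum_j\theta_jP_{\theta_j}+\Big(1-\sum_j\theta_j\Big)P_0$$
thus satisfies
$$|L\Gamma f|\le C\varepsilon\big(\|f(G)\|_2+(z+\varepsilon)\operatorname{Lip}(f)\big).\tag{12}$$

*Step 4: inverting $\Gamma$.* This operator is diagonal in the Hermite basis. Its eigenvalue is $1$ in degree zero and $\sum_j\theta_j^d$ in degree $d-1\ge1$. These sums are positive for even $d$, non-zero for odd $d$ by hypothesis, and tend to $1$. They therefore lie in a compact set that excludes zero.

Given $\delta>0$, choose a polynomial $\pi$ with $|1-t\pi(t)|\le\delta$ at every eigenvalue $t$. For a $1$-Lipschitz $f$, write $f=\Gamma\pi(\Gamma)f+g$. Then $\|g(G)\|_2\le\delta\|f(G)\|_2$. Since $\Gamma$ increases Lipschitz constants by a factor of at most $i$, both $g$ and $\pi(\Gamma)f$ are $C_\delta$-Lipschitz. Applying (11) to $g$ and (12) to $\pi(\Gamma)f$ yields
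$$|Lf|\le\delta z\|f(G)\|_2+C_\delta\,\varepsilon\big(\|f(G)\|_2+z+\varepsilon\big).\tag{13}$$

*Step 5: returning to one vector.* Take $f$ and $s$ from Lemma 1 for $V(x/2)$, so that $s=L_{x/2,\emptyset}f$. By (7) and (9),
$$s\le L_{x/2,\,x\theta/2}f+z\varepsilon .$$
Let $B=V^{3/4}(x/2)$ be independent of the other variables, and put $f_B(v)=f(v/2+B)$. The definitions give
$$L_{x/2,\,x\theta/2}f=\tfrac12\,\mathbb E_B\,Lf_B,\qquad \mathbb E\|f_B(G)\|^2=\|f(V(x/2))\|_2^2\le2s .$$
Apply (13) to each $f_B$ and average over $B$. This gives
$$s\le\delta z\sqrt{2s}+C_\delta\,\varepsilon(\sqrt s+z+\varepsilon).$$
By (8), (2) and Lemma 1, $z\le C_0(\sqrt s+\varepsilon)$, with $C_0$ independent of $\delta$. Taking $\delta=1/(4C_0)$ gives $s\le C\varepsilon(\sqrt s+\varepsilon)$. Hence $D(V(x/2))\le16s\le C\varepsilon^2$. ∎

### 4.3. The Entropy of the Tail

We first remove the part of a random column that has much power but is cheap to describe.

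**Lemma 2.** *Let $U$ be finitely supported and let $\lambda>0$. There is a finite-valued $M$ such that $\tilde U=U-\mathbb E[U|M]$ and $\Sigma=\operatorname{Cov}\tilde U$ satisfy*
$$\operatorname{tr}\Sigma\le\|U\|_2^2-\lambda I(U;M),\qquad\Sigma\preceq\tfrac\lambda2\mathbf I,\tag{14}$$
*and, for every $T$ jointly distributed with $(U,M)$,*
$$\|\mathbb E[\tilde U|M,T]\|_2^2\le\lambda I(U;T|M).\tag{15}$$

*Proof.* Choose $M$ to maximize $\|\mathbb E[U|M]\|_2^2-\lambda I(U;M)$. The objective averages a continuous function of the posterior law, which lies in a finite-dimensional simplex. By Carathéodory's theorem, a finite-valued maximizer exists.

Comparison with a constant gives the trace bound. Comparison with $(M,T)$ gives (15).

For a unit vector $e$, let $v=\operatorname{Var}(\langle e,U\rangle|M)$, and let $T$ be $\sqrt t\,\langle e,\tilde U\rangle$ plus standard Gaussian noise. Linear estimation and (15) give $\mathbb E[tv^2/(1+tv)]\le\lambda t\,\mathbb Ev/2$. Letting $t\to0$ shows that $(\mathbb Ev)^2\le\mathbb Ev^2\le\lambda\mathbb Ev/2$. Thus $e^T\Sigma e=\mathbb Ev\le\lambda/2$. ∎

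**Lemma 3.** *Take independent copies $(\tilde U_j,M_j)$ of the pair in Lemma 2, and put $\mathbf M=(M_j)_j$. Let $N=\sum_jb_j\tilde U_j+Z$, where $\sum_jb_j^2=\tau^2$ and $Z$ is an independent standard Gaussian vector. Let $V=x\tilde U+\sqrt{1-x^2}\,G$ with $0<x\le1/2$. If $0<\rho<1$ and $\max_j|b_j|\le(\rho x)^2$, then*
$$\tfrac12\log\det\big(2\pi e(\mathbf I+\tau^2\Sigma)\big)-h(N|\mathbf M)\le\frac{(\tau^2+\tau^4)(\lambda+5)}{4x^2}\,\rho\,J(V|M).$$

*Proof.* All scores are conditional on $M$. Write $\zeta=\zeta_V$, $J=J(V|M)$ and $J'=\|\mathbb E[\zeta|V_\rho,M]\|_2^2$.

*Step 1: $J'$ is small.* Let $T$ be $\sqrt\rho\,\zeta$ plus independent standard Gaussian noise, and let $I_0=I(T;V|M)\le\rho J/2$. We have $\|\mathbb E[G|M,T]\|_2^2\le2I_0$ by (2). Together with (6) and (15), this gives $\|\mathbb E[\zeta|M,T]\|_2^2\le(\lambda+1)I_0$.

Mutual information in Gaussian noise is half the integral of the minimum MSE over the signal-to-noise ratio [17], and that error is nonincreasing. Hence
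$$I_0\ge\tfrac\rho2\big(J-(\lambda+1)I_0\big)\ge\tfrac\rho2J\big(1-\tfrac{(\lambda+1)\rho}2\big).$$
On the other hand, $I_0=I(T;V|V_\rho,M)+I(T;V_\rho|M)$. The first term is at most $\rho(J-J')/2$. By (3) and (2), the second is at most
$$D(V_\rho|M,T)\le\rho^2\big(I_0+D(V|M)\big)\le\rho^2J .$$
Combining these bounds gives $J'\le(\lambda+5)\rho J/2$.

*Step 2: the score of $N$ is nearly linear.* Put $y=\rho x$, $t=y^2/(1-y^2)$ and $r_j=b_j/\sqrt t$. Note that $|b_j|\le t\le1$. With independent standard Gaussian vectors $G_j'$, define
$$G_j=r_jZ+\sqrt{1-r_j^2}\,G_j',\qquad O_j=\sqrt t\,\tilde U_j+G_j,\qquad Q_j=\mathbb E[\tilde U_j-\sqrt t\,G_j\,|\,O_j,M_j].$$
Each $Q_j$ is centered. By (3) and (6), $q:=\|Q_j\|_2^2=J'/x^2$.

The vector $O_j$ is a sufficient statistic for $\tilde U_j$ from the pair
$$\big(b_j\tilde U_j+Z,\ \ (t-b_j^2)^{1/2}\tilde U_j+G_j'\big).$$
So $Q_j$ is unchanged if we also condition on this pair, on $\mathbf M$, and on all the other $\tilde U$'s. These determine $N$. Put $\hat Z=\mathbb E[Z|N,\mathbf M]$. The tower property gives
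$$\mathbb E\Big[\sum_jb_jQ_j\Big|N,\mathbf M\Big]=\mathbb E\Big[\sum_jb_j(\tilde U_j-b_jZ)\Big|N,\mathbf M\Big]=N-(1+\tau^2)\hat Z.\tag{16}$$

Let $\hat U_j=\mathbb E[\tilde U_j|O_j,M_j]$ and $\Sigma_t=\operatorname{Cov}(\tilde U_j-\hat U_j)$. The error $\tilde U_j-\hat U_j$ is orthogonal to $O_j$, so $\mathbb E[\hat U_jG_j^T]=\sqrt t\,\Sigma_t$. Since $Q_j=(1+t)\hat U_j-\sqrt t\,O_j$,
$$\mathbb E[Q_jG_j^T]=\sqrt t\,\big((1+t)\Sigma_t-\mathbf I\big).$$
Now $\mathbb E[Q_j|Z]=P_{r_j}F(Z)$, where $F(G_j)=\mathbb E[Q_j|G_j]$. Its linear Hermite component is $b_j((1+t)\Sigma_t-\mathbf I)Z$, and the remainder has norm at most $r_j^2\sqrt q$. Given $Z$, the $Q_j$ are independent. Consequently
$$\sum_jb_jQ_j=\tau^2\big((1+t)\Sigma_t-\mathbf I\big)Z+\xi,$$
$$\|\xi\|_2^2\le\tau^2q+\Big(\sum_j|b_j|^3/t\Big)^2q\le(\tau^2+\tau^4)q .$$
With $K=\mathbf I+\tau^2(1+t)\Sigma_t\succeq\mathbf I$, equation (16) becomes $N-K\hat Z=\mathbb E[\xi|N,\mathbf M]$.

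The conditional log-density of $N$ has gradient $-\hat Z$. Applying (2) to $K^{-1/2}N$ therefore gives
$$D(K^{-1/2}N|\mathbf M)\le\tfrac12\|K^{-1/2}(N-K\hat Z)\|_2^2\le\tfrac12\|\xi\|_2^2 .$$
As a function of $K$, the left side is minimized at $\operatorname{Cov}N=\mathbf I+\tau^2\Sigma$. There it equals the entropy gap in the statement. Step 1 completes the proof. ∎

### 4.4. The Converse

**Lemma 4.** *Let $\mathcal A=\mathcal A_i$ be non-cancelling, and put $\alpha^2=\sum_{j\in\mathcal A}a_j^2$. There is $\beta>0$, depending only on $(a_j)_{j\in\mathcal A}$ and $\tau$, with the following property. Let $U_j$ be independent copies of a finitely supported $U\in\mathbb R^m$ with $\|U\|_2^2\le m$, and let $Y'=\sum_{j>\ell-i}a_jU_j+G$. If $|a_{\ell+1}|\le\beta$, then*
$$I(U_{\mathcal A};Y')\le\tfrac m2\log(1+\alpha^2/\nu).$$

*Proof.* Constants depend only on $(a_j)_{j\in\mathcal A}$ and $\tau$. The function
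$$g(v)=\tfrac12\log\frac{1+(\tau^2+\alpha^2)v}{1+\tau^2v}$$
has $g'>0$ and $g''<0$ on $[0,\infty)$. Apply Lemma 2 with $\lambda=(i+1)/g'(1)$, and set
$$N=\sum_{j>\ell}a_j\tilde U_j+G,\qquad H=\sum_{j\in\mathcal A}a_j\tilde U_j .$$
The covariances of $N$ and $H+N$ are $K_1=\mathbf I+\tau^2\Sigma$ and $K_2=\mathbf I+(\tau^2+\alpha^2)\Sigma$. Define the nonnegative quantities
$$\Delta_1=\tfrac12\log\det(2\pi eK_1)-h(N|\mathbf M),\qquad \Delta_2=\tfrac12\log\det(2\pi eK_2)-h(H+N),$$
$$\mathcal E=I(U;M)+\|\Sigma-\mathbf I\|^2+\Delta_1+\Delta_2 .$$

Revealing all the $M_j$ gives
$$I(U_{\mathcal A};Y')\le iI(U;M)+h(H+N)-h(N|\mathbf M)=iI(U;M)+\operatorname{tr}g(\Sigma)-\Delta_2+\Delta_1 .$$
For some $c\in(0,1]$, we have $g(v)\le g(1)+g'(1)(v-1)-c(v-1)^2$ on $[0,\lambda/2]$. By (14) and the choice of $\lambda$,
$$I(U_{\mathcal A};Y')\le mg(1)-c\,\mathcal E+2\Delta_1 .\tag{17}$$
It remains to show that $2\Delta_1\le c\,\mathcal E$.

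By (14), $K_1$ and $K_2$ have bounded operator norms. By (2), $N$ and $H+N$ are therefore within $W_2$-distance $C\sqrt{\mathcal E}$ of $K_1^{1/2}G$ and $K_2^{1/2}G$. These in turn are within $C\|\Sigma-\mathbf I\|$ of $\sqrt\nu\,G$ and $\sqrt{\nu+\alpha^2}\,G$. Since $H$ and $N$ are independent, the triangle inequality gives
$$W_2^2\big(H+\sqrt\nu\,G,\ \sqrt{\nu+\alpha^2}\,G\big)\le C\mathcal E .$$

Divide by $a_{\ell-i+1}$ and apply Proposition 4 to $\tilde U$. For $V=x_0\tilde U+\sqrt{1-x_0^2}\,G$ we obtain
$$D(V|M)\le D(V)+I(U;M)\le C\mathcal E .$$
Then $J(V_{1/4}|M)\le C\mathcal E$ by (2) and (4). Lemma 3 with $x=x_0/4$ gives $\Delta_1\le C\rho\,\mathcal E$ whenever $|a_{\ell+1}|\le(\rho x)^2$. Choose $\rho\in(0,1)$ with $2C\rho\le c$, and put $\beta=(\rho x)^2$. ∎

*Proof of Propositions 1 and 3.* Draw the positions independently and uniformly, adding the values if they coincide. This changes probabilities by at most $k^2/n$. The normalized columns $U_j=\phi_{S_j}/\sqrt{P_\Phi}$ then satisfy the hypotheses of Lemma 4.

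Consider any list of at most $n_0$ indices computed from $Y$, with $n_0$ fixed. Let $p_j$ be the probability that it contains $S_j$. Fano's inequality gives $p_j\log n\le I(S_j;Y)+\log(2n_0)$. Independence and Lemma 4 give
$$\sum_{j\in\mathcal A_i}I(S_j;Y)\le I(S_{\mathcal A_i};Y|S_1,\dots,S_{\ell-i})\le mi/R^\star .$$
For $j>\ell$, revealing all other positions gives $I(S_j;Y)\le ma_j^2/2$. Thus, also in the original model,
$$\sum_{j\in\mathcal A_i}p_j\le iR/R^\star+o(1),\qquad p_j\le Ra_j^2/2+o(1)\quad(j>\ell).\tag{18}$$
Reliable recovery has $p_j\to1$ on $\mathcal A_i$, so $R\ge R^\star$. This proves Proposition 1.

For Proposition 3, project $\hat X$ onto the ball of radius $\|w\|$, which does not increase the error. For $0<\eta<|w_k|$, the list $\{s:|\hat X_s|>\eta\}$ has at most $\|w\|^2/\eta^2$ elements, and
$$\mathbb E\|\hat X-X\|^2\ge\sum_j(|w_j|-\eta)^2(1-p_j).$$
Apply (18), let $n\to\infty$, and then let $\eta\to0$. ∎

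### 4.5. Cancelling Heads

*Proof of Proposition 2.* Normalize $P_\Phi=P_z=1$. We use a Hermite perturbation in the manner of [9]. Let $\psi$ be a bounded odd function whose coefficients $\psi_e$ in the orthonormal Hermite basis satisfy $\psi_1=0$. Draw the matrix entries independently with density $1+\epsilon\psi$ relative to $\mathcal N(0,1)$. They have mean zero and variance one.

For a list $c$, let $\Delta(c)$ be the relative entropy of the scalar $\sum_jc_jU_j+Z$ from the Gaussian law of the same variance. Its density ratio is the Gaussian conditional expectation of $\prod_j(1+\epsilon\psi(U_j))$ given the sum. Since $\psi$ is bounded, the expansion in $\epsilon$ is uniform, and
$$\Delta(c)=\frac{\epsilon^2}2\sum_e\psi_e^2\,\frac{(\sum_jc_j^e)^2}{(1+\|c\|^2)^e}+O(\epsilon^3).\tag{19}$$
Let $b$ be the tail. For nonempty $\mathcal B\subseteq\{1,\dots,\ell\}$, one measurement carries the information
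$$I_{\mathcal B}=I(U_{\mathcal B};Y|U_{\{1,\dots,\ell\}\setminus\mathcal B})=\tfrac12\log\big(1+\|a_{\mathcal B}\|^2/\nu\big)+\Delta(b)-\Delta(a_{\mathcal B},b).$$
For $\mathcal B=\mathcal A_i$, the coefficient of $\epsilon^2\psi_d^2/2$ in the last difference is
$$\Big(\sum_jb_j^d\Big)^2\big(\nu^{-d}-(\nu+\|a_{\mathcal A_i}\|^2)^{-d}\big)>0 .$$
The quadratic forms in (19) are continuous in Gaussian $L^2$, and admissible functions $\psi$ approximate the Hermite polynomial of degree $d$. We can therefore fix $\psi$ so that $I_{\mathcal A_i}>i/R^\star$ for small $\epsilon>0$.

Every other $\mathcal B$ has $I_{\mathcal B}>|\mathcal B|/R^\star$ already at $\epsilon=0$, because the bottleneck is unique and the magnitudes are distinct. For small $\epsilon$ we may thus choose $R$ with
$$\max_{\mathcal B}|\mathcal B|/I_{\mathcal B}<R<R^\star .$$

The decoder, which knows $w$, seeks distinct indices $s_1,\dots,s_\ell$ that pass two tests:

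1. For every $j$, $|\langle Y,\phi_{s_j}\rangle/m-a_j|<\frac12\min_{j'\ne j}|a_j-a_{j'}|$.
2. For every $\mathcal B$, the density of $Y$ given all $\ell$ proposed columns is at least $n^{|\mathcal B|}e^{\sqrt m}$ times its density given only those outside $\mathcal B$.

By the law of large numbers, with probability tending to one the true tuple passes both tests, and the first test rejects every index of the support placed in a wrong slot. Any other false tuple has a nonempty set $\mathcal B$ of indices outside the support and is correct elsewhere. Its density ratio for $\mathcal B$ has mean one. Markov's inequality and a union bound show that some such tuple passes with probability at most $2^\ell e^{-\sqrt m}$.

The average error over the ensemble thus vanishes. The power constraint holds with probability tending to $1/2$, so suitable deterministic matrices exist. ∎

## 5. RELATED PRIOR WORK AND CONCLUSION

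The rate (1) is due to [1], and the converse without a tail is due to [2]. Partial recovery has also been studied for i.i.d. matrices [3] and for linearly growing sparsity [4]. The lower bound of [5] covers all matrices, but it uses a Gaussian tail on all $n$ coordinates and is stated up to constants. Proposition 1 gives the exact rate for a fixed finite tail, even when the designer knows its values.

Treating interference as noise is known to be optimal in Gaussian networks with weak total interference [6, 7, 8]. Here the tail power is unrestricted, and several entries that share one codebook must be decoded jointly. This joint decoding is what brings in the power sums. The perturbation method behind Proposition 2 is that of [9].

Power sums are classical in characterizations of the normal law by linear forms [10]. Entropic stability of Cramér's theorem after smoothing was studied for scalar variables in [11]. We know of no earlier estimate that is both linear and dimension-free. Our proof uses Stein's identity and the score projections familiar from [12]. Lemma 2 uses an optimal rate–distortion test channel, and is close in spirit to the decompositions of [13, 14]. The envelope in Lemma 1 comes from [15].

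We have characterized when $R^\star$ is optimal for all tails of a given power with sufficiently small entries, for heads with distinct magnitudes and a unique bottleneck. We have not computed the threshold $\beta$ or the optimal rate for a cancelling head. Ties at the top of a bottleneck also remain open, since (8) uses a strictly largest entry.
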